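# Admissible minimax estimators for scale mixtures of normal distributions: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of the mean vector of a scale mixture of $p$-variate normal distributions is studied under quadratic loss, for $p\ge3$ and finite variance. The main theorem of Maruyama (2003) asserts admissibility and minimaxity of certain generalized Bayes estimators $\delta_{a,b}$ in three cases. We give a short, self-contained proof of the first two cases, and of the third for $a=2$, keeping his moment conditions but dropping his monotone likelihood ratio assumption. The third case is false as stated: for $a<2$ admissibility holds, but minimaxity can fail. We restore minimaxity for $3-p/2<a\le2$ when $b$ is large and the mixing variance has a finite moment of order $3-a$.

**AMS subject classifications.** Primary 62C15; Secondary 62C20.

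**Key words and phrases.** admissible; minimax; scale mixtures of normal distributions; Stein's identity; Blyth's method

## 1 Introduction

The usual estimator of a $p$-variate normal mean is minimax but inadmissible for $p\ge3$ (Stein, 1956), and Brown (1966) showed that this is not peculiar to normality. One therefore looks for estimators that are both minimax and admissible. Strawderman (1971) and Berger (1976) found such estimators in the normal case. Strawderman (1974) took up the scale mixtures
$$X=\theta+\sqrt S\,Z,\qquad Z\sim N_p(0,I_p),\quad S=1/V,\tag{1.1}$$
where $V$ is independent of $Z$ and has a known density $g$. The loss is $\|\delta-\theta\|^2$, and **throughout we assume $p\ge3$ and $\mu=E[S]<\infty$.**

Maruyama (2003) studied the generalized Bayes estimator $\delta_{a,b}$ for the prior in which $\theta\mid t\sim N_p(0,t^{-1}(1-t)I_p)$ and $t$ has density $t^{-a}(1-t)^b$ on $(0,1)$. Put
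$$a_1=\frac p2+1-\frac{p-2}{\mu E[V]},\qquad a_2=\frac p2+1-\frac{(p-2)E[V^{p/2-1}]}{\mu E[V^{p/2}]}.$$
A condition on $a_1$ or $a_2$ is understood to include finiteness of the moments involved. The covariance inequality gives $3-p/2<a_1\le a_2$. He also used the assumption

**(I)** $g(s_1t_1)g(s_2t_2)\le g(s_1t_2)g(s_2t_1)$ whenever $s_1\le s_2$ and $t_1\le t_2$.

His main result (Theorem 2.7 there) states that $\delta_{a,b}$ is admissible and minimax in each of the following cases.

- **(M1)** $a=2$, $b=0$, $a_1\le2$, and (I) holds.
- **(M2)** $a=2$, $b=0$, $a_2\le2$.
- **(M3)** $a_2\le a\le2$, $b\ge0$, and (I) holds.

The minimaxity argument combines two applications of the FKG inequality, a Tauberian theorem, and sufficient conditions of Strawderman (1974) and Berger (1975). Fourdrinier, Kortbi and Strawderman (2008) extended it to other priors. Admissibility is taken from Brown (1979), whose method is heuristic. The closest later work is Maruyama and Takemura (2008). They gave a simple formula for $\delta_{2,0}$, and they proved admissibility by regular variation when the sampling density is $O(\|x-\theta\|^{-p-s})$ for some $s>3$.

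Here we prove (M1), (M2), and (M3) for $a=2$, all without (I). Minimaxity comes from one differential inequality and one completed square. Admissibility, for all $a\le2$ and $b\ge0$, comes from crude power bounds. We use neither the FKG inequality nor Tauberian theory, and we quote no minimaxity or admissibility theorem.

The rest of the statement cannot be proved, because **(M3) is false in general for $a<2$**. Section 2.3, which the proof above does not use, gives two counterexamples and a replacement valid for large $b$ under a moment condition. We do not determine the exact region of minimaxity for $a<2$.

## 2 The Main Result

### 2.1 The construction of the generalized Bayes estimators

Let $a<p/2+1$ and $b\ge0$, and write
$$\beta=a-2,\qquad n=p-2-2\beta>0,\qquad w=\|x\|^2,\qquad W=\|X\|^2.$$
The prior variance $\tau=(1-t)/t$ has density $\rho(\tau)=\tau^b(1+\tau)^{\beta-b}$ on $(0,\infty)$. Put $u=S+\tau$. Given $S$ and $\tau$, we have $X\sim N_p(0,uI_p)$, and the posterior mean of $\theta$ is $(1-S/u)X$. Define
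$$P(w)=E\int_0^\infty\Big(\frac wu\Big)^{p/2}e^{-w/(2u)}\rho(\tau)\,d\tau,\qquad
Q(w)=E\int_0^\infty S\Big(\frac wu\Big)^{p/2+1}e^{-w/(2u)}\rho(\tau)\,d\tau,\tag{2.1}$$
where $E$ averages over $S$. The marginal density is $m(x)=(2\pi w)^{-p/2}P(w)$, and
$$\delta_{a,b}(x)=\Big(1-\frac{\phi(w)}w\Big)x,\qquad \phi=\frac QP,\qquad 0<\phi(w)\le w.$$

Now let
$$K(u,s)=u^{-\beta}\rho(u-s)=\Big(1-\frac su\Big)^{\beta}\Big(\frac{u-s}{1+u-s}\Big)^{b-\beta}\quad(u>s),$$
with $K=0$ for $u\le s$. Set $q(u)=E[K(u,S)]$ and $r(u)=E[S\,K(u,S)]$. Substituting $y=w/u$ in (2.1) and cancelling $w^{1+\beta}$ gives $\phi=B/A$, where
$$A(w)=\int_0^\infty y^{n/2-1}e^{-y/2}q(w/y)\,dy,\qquad B(w)=\int_0^\infty y^{n/2}e^{-y/2}r(w/y)\,dy.\tag{2.2}$$

The next theorem contains all that minimaxity requires of $\phi$. The idea of a pointwise inequality that does not need $\phi$ to be monotone goes back to Stein (1981). Fourdrinier and Strawderman (2008) used it for superharmonic priors under spherical symmetry. Part 2 is known from Strawderman (1974) and Maruyama (2003). For $a=2$ its proof reduces to the formula of Maruyama and Takemura (2008).

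**Theorem 2.1.** *Let $2\le a<p/2+1$ and $b\ge a-2$, and put $\kappa=n\mu/(p-2)$.*

1. *We have $\phi\le n\mu$, the derivative $\phi'$ is bounded, and $(p-2)\phi+2w\phi'\ge\phi^2/\kappa$.*
2. *If $b=a-2$, then $\phi$ is nondecreasing.*

*Proof.* Since $b\ge\beta\ge0$, the function $K$ takes values in $[0,1]$, is nondecreasing in $u$, and is nonincreasing in $s$. Hence $A$ and $B$ are nondecreasing, and $r\le\mu q$ by the covariance inequality. Differentiating $A(w)=w^{n/2}\int_0^\infty u^{-n/2-1}e^{-w/(2u)}q(u)\,du$ gives
$$0\le 2wA'=nA-\int_0^\infty y^{n/2}e^{-y/2}q(w/y)\,dy\le nA-B/\mu.$$
Thus $\phi\le n\mu$, and $2w\phi'/\phi\ge-2wA'/A\ge\phi/\mu-n$. As $p-2-n=2\beta\ge0$,
$$(p-2)\phi+2w\phi'\ge(p-2-n)\phi+\frac{\phi^2}\mu\ge(p-2-n)\frac{\phi^2}{n\mu}+\frac{\phi^2}\mu=\frac{\phi^2}\kappa.$$
The same differentiation gives $0\le2wB'\le(n+2)B$, so $|2\phi'|\le(n+2)\phi/w\le n+2$.

If $b=\beta$, substitute $z=Sy$ in (2.2). This shows that $\phi(w)$ is the mean of the density proportional to
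$$z^{n/2-1}E[V^{n/2}e^{-zV/2}]\,(1-z/w)^\beta,\qquad0<z<w.$$
For $w<w'$ the ratio $(1-z/w)/(1-z/w')$ decreases in $z$, so this mean is nondecreasing in $w$. $\square$

### 2.2 Admissibility and Minimaxity

We begin with admissibility, so let $a\le2$ and $b\ge0$. Then $\rho(\tau)\le(1+\tau)^\beta\le1$, and $\rho(\tau)\ge2^{\beta-b}\tau^\beta$ for $\tau\ge1$. Below, $c$ and $C$ are positive constants depending only on $p,a,b$ and $g$. With any nonnegative function in place of $\rho$, the integrals (2.1) satisfy
$$P(w)+Q(w)\le C\int_0^\infty\min\{1,(w/\tau)^{3/2}\}\rho(\tau)\,d\tau,\qquad
P(w)\ge c\int_w^{2w}\rho(\tau)\,d\tau\quad(w\ge1).\tag{2.3}$$
The first bound holds because $(y^{p/2}+y^{p/2+1})e^{-y/2}\le C\min\{1,y^{3/2}\}$ and $w/u\le w/\tau$. For the second, restrict to an event $\{S\le s_0\}$ of positive probability, on which $1/(2+s_0)\le w/u\le1$. In particular $P(w)\le Cw$, so $m$ is locally integrable.

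We use the method of Blyth (1951), cutting off the prior variance as Maruyama and Strawderman (2021) do in the normal case. It saves work to note that the Bayes risk differences need only be bounded. This is the analogue of the familiar fact that cutoffs of bounded energy suffice to prove recurrence. A subscript $k$ marks quantities computed from $\rho_k$ in place of $\rho$.

**Lemma 2.1.** *Let $a\le2$, $b\ge0$ and $\delta=\delta_{a,b}$. Suppose that positive integrable functions $\rho_k$ increase to $\rho$ and that $\Delta_k=\int\|\delta_k-\delta\|^2m_k\,dx$ is bounded. Then $\delta$ is admissible.*

*Proof.* Let $\|\cdot\|_k$ be the norm of $L^2(m_k)$. Under the $k$th prior, the integrated risk of an estimator $d$ is $\|d-\delta_k\|_k^2$ plus that of $\delta_k$. The latter is finite, because $X$ has constant risk $p\mu$.

Suppose the risk of $\delta+D$ nowhere exceeds that of $\delta$. Then $\|\delta+D-\delta_k\|_k^2\le\Delta_k$. This gives $\|D\|_k^2\le4\Delta_k$, so $\int\|D\|^2m\,dx<\infty$ by monotone convergence. Expanding the square gives
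$$\|D\|_k^2\le2\int D\cdot(\delta_k-\delta)\,m_k\,dx.$$
The integral over $\|x\|\le R$ tends to $0$ by dominated convergence, since $\delta_k\to\delta$ and $\|\delta_k-\delta\|\le R$ there. The integral over $\|x\|>R$ is at most $(\Delta_k\int_{\|x\|>R}\|D\|^2m\,dx)^{1/2}$. Letting $k\to\infty$ and then $R\to\infty$ shows that $D=0$ almost everywhere. $\square$

**Theorem 2.2.** *If $a\le2$ and $b\ge0$, then $\delta_{a,b}$ is admissible.*

*Proof.* For $a<1$ take $\rho_k=\rho$. Otherwise $-1\le\beta\le0$, and we take
$$\rho_k(\tau)=\rho(\tau)\min\{1,(k/\tau)^{3/2+\beta}\},\qquad k\ge1.$$
In polar coordinates, $\Delta_k$ is a fixed multiple of $\int_0^\infty F_k(w)w^{-2}\,dw$, where $F_k=(\phi_k-\phi)^2P_k$. Since $\rho(\tau)\le\tau^{2\beta/3}$, (2.3) gives $Q\le Cw^{1+2\beta/3}$ and $P\ge cw^{1+\beta}$ for $w\ge1$. Hence $\phi\le Cw^{-\beta/3}$ there. We now apply (2.3) to $\rho_k$ and to $\rho-\rho_k$.

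For $w\le1$ we have $|\phi_k-\phi|\le w$ and $P_k\le C$, so $F_k\le Cw^2$.

For $1\le w\le k$ we have $P_k\ge cw^{1+\beta}$. As $\rho-\rho_k$ vanishes on $(0,k)$, both $P-P_k$ and $Q-Q_k$ are at most $Cw^{3/2}k^{\beta-1/2}\le Cw^{3/2+\beta}k^{-1/2}$. Hence
$$F_k=\frac{\{\phi\,(P-P_k)-(Q-Q_k)\}^2}{P_k}\le\frac{Cw^2}k.$$

For $w\ge k$ we have $P_k+Q_k\le C\int\rho_k\le Ck^{1+2\beta/3}$ and $P_k\ge ck^{3/2+\beta}w^{-1/2}$. Hence
$$F_k\le\frac{2Q_k^2}{P_k}+2\phi^2P_k\le Ck\,(w/k)^{2/3}.$$

Each of the three ranges contributes at most $C$ to $\Delta_k$, and Lemma 2.1 applies. $\square$

We turn to minimaxity. The minimax risk is $p\mu$, the risk of $X$. Indeed, even if $S$ is revealed, the Bayes risk for the prior $N_p(0,\tau I_p)$ is $pE[S\tau/(S+\tau)]$, which tends to $p\mu$ as $\tau\to\infty$.

Strawderman (1974) used the conclusion of the next lemma under the further hypothesis that $\phi(w)/w$ is nonincreasing (see Brandwein and Strawderman, 2012, Section 3.2). That hypothesis is the reason for (I) in (M1), and it turns out to be unnecessary.

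**Lemma 2.2.** *Let $\phi$ be any bounded, nonnegative, nondecreasing $C^1$ function on $(0,\infty)$. Then, for each $\theta$, the function $J(s)=s\,E[\phi(W)/W\mid S=s]$ is nondecreasing.*

*Proof.* By rescaling $\theta$ and the argument of $\phi$, it suffices to show $J'(1)\ge0$. Put $\nu=p/2-1>0$ and $d=\|\theta\|^2$. Given $S=s$, the variable $W$ has the scaled noncentral chi-square density $f=\sum_{j\ge0}f_j$, where
$$f_j=\frac{d^j\,w^{\nu+j}\,e^{-(w+d)/(2s)}}{(2s)^{\nu+1+2j}\,j!\,\Gamma(\nu+j+1)}.$$
At $s=1$ we read off
$$\partial_s(sf_j)=\Big(\frac{w+d}2-\nu-2j\Big)f_j,\qquad w\,\partial_wf_j=\Big(\nu+j-\frac w2\Big)f_j,\qquad dw\,f_{j-1}=4j(j+\nu)f_j.$$
Combining the first two relations and then using the third,
$$(d+2\nu)\,\partial_s(sf)+2\nu w\,\partial_wf=\sum_j\Big(\frac{dw+d^2}2-2jd-2j\nu\Big)f_j=\frac12\sum_j(2j-d)^2f_j\ge0.$$
Multiply by $\phi(w)/w$ and integrate over $w$. Since $f$ vanishes at $0$ and $\infty$,
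$$(d+2\nu)J'(1)\ge-2\nu\int\phi\,\partial_wf=2\nu\int\phi'f\ge0.\qquad\square$$

The proof of the next theorem treats the bounds of Strawderman (1974) and Berger (1975) together, by the former's device of conditioning on $S$.

**Theorem 2.3.** *Let $2\le a<p/2+1$. Then $\delta_{a,b}$ is minimax if either*

1. *$a\ge a_1$ and $b=a-2$, or*
2. *$a\ge a_2$ and $b\ge a-2$.*

*Proof.* The map $x\mapsto\phi(w)x/w$ is Lipschitz, since $\phi/w$ and $\phi'$ are bounded. Stein's identity (Gaussian integration by parts), applied given $S$, yields
$$R(\theta,\delta_{a,b})-p\mu=E\left[\frac{\phi(W)^2-2S\{(p-2)\phi(W)+2W\phi'(W)\}}W\right].\tag{2.4}$$
By Theorem 2.1 this is at most $E[(\kappa-2S)H(W)]$, where $H=(p-2)\phi/w$ in case 1 and $H=\phi^2/(\kappa w)$ in case 2.

Let $j=1$ in case 1 and $j=p/2$ in case 2. Then $\psi(s)=s^jE[H(W)\mid S=s]$ is nonnegative and nondecreasing. In case 1 this is Lemma 2.2. In case 2 it holds because $e^{-\|x-\theta\|^2/(2s)}$ increases with $s$. Hence $(\kappa-2s)\psi(s)\le(\kappa-2s)\psi(\kappa/2)$ for all $s$, and
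$$R(\theta,\delta_{a,b})-p\mu\le E[(\kappa-2S)V^j\psi(S)]\le\psi(\kappa/2)\big(\kappa E[V^j]-2E[V^{j-1}]\big).$$
The last factor is nonpositive exactly when $a\ge a_1$ in case 1, and exactly when $a\ge a_2$ in case 2. $\square$

Theorems 2.2 and 2.3 together give the main result. Since $a_1\le a_2$, it contains (M1), (M2), and (M3) for $a=2$.

**Theorem 2.4.** *The following hold whether or not $g$ satisfies (I).*

1. *If $a_1\le2$, that is, if $E[V]E[V^{-1}]\le2$, then $\delta_{2,0}$ is admissible and minimax.*
2. *If $a_2\le2$, then $\delta_{2,b}$ is admissible and minimax for every $b\ge0$.*

### 2.3 The case $a<2$

The proof of Theorem 2.1 of Maruyama (2003) applies the FKG inequality to $(a-2+bt)/\{(1+t)(1-\lambda)\}$, which must be nondecreasing in $\lambda$. For $a<2$ and small $t$ it is decreasing in $\lambda$. This gap cannot be closed.

**Theorem 2.5.** *In each of the following examples, (I) holds and $a_2\le a\le2$, but $\delta_{a,b}$ is not minimax.*

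1. *$p=8$, $a=b=0$, and $g(v)\propto v^{20}e^{-\sigma^2v}$ with $\sigma$ sufficiently large.*
2. *$p=26$, $a=-3$, any $b\ge0$, and $g(v)=3v^2$ on $(0,1)$.*

*Proof.* Both densities satisfy (I), as direct substitution shows.

In example 1, $\mu=\sigma^2/20$ and $E[V^3]/E[V^4]=\sigma^2/24$, so $a_2=0$ for every $\sigma$. Write $S=\sigma^2S_0$, where the law of $S_0$ is free of $\sigma$. Fix $y\ne0$ and put $x=\sigma y$. As $\sigma\to\infty$, we have $w/u=\|y\|^2/(S_0+\tau/\sigma^2)\to\|y\|^2/S_0$ and $S/u\to1$. Since $\rho$ is integrable, dominated convergence in (2.1) gives $\phi(w)/w\to1$, that is, $\delta_{a,b}(\sigma y)/\sigma\to0$. By Fatou's lemma,
$$\liminf_{\sigma\to\infty}\sigma^{-2}R(\sigma\eta,\delta_{a,b})\ge\|\eta\|^2\qquad\text{for every }\eta.$$
Taking $\|\eta\|^2>pE[S_0]$, we find that for large $\sigma$ the risk at $\sigma\eta$ exceeds $p\mu=\sigma^2pE[S_0]$.

In example 2, $E[V^j]=3/(3+j)$, so $a_2=-46/15<-3$. For $w\ge1$, restricting (2.1) to $\tau\le1$ and $w\le S\le2w$ gives $P(w)\ge cw^{-3}$. On the other hand $y^{p/2}e^{-y/2}\le Cy^{-7/2}$, $\rho(\tau)\le(1+\tau)^{-5}$ and $E[S^{5/2}]<\infty$. Using $1-S/u=\tau/u$, we get
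$$P(w)-\frac{Q(w)}w\le Cw^{-7/2}\,E\int_0^\infty\tau(S+\tau)^{5/2}\rho(\tau)\,d\tau\le Cw^{-7/2}.$$
Thus $1-\phi(w)/w\le Cw^{-1/2}$. So $\delta_{a,b}$ is a bounded function, and its risk is unbounded. $\square$

In the first example the prior is too concentrated for the scale of the noise. In the second its tail is too light for the tail of the noise. The hypotheses of the next theorem remove both defects. Its range of $a$ contains $[a_2,2]$. The proof compares $\delta_{a,b}$ with the estimators $\{1-c/(C+w)\}x$ of Stein (1956) and Brown (1966). Spreading out a prior to obtain minimaxity also appears, for normal multiple shrinkage, in Bhagwat, Strawderman and George (2026).

**Theorem 2.6.** *Let $3-p/2<a\le2$ and $E[S^{3-a}]<\infty$. There is $b_0=b_0(p,a,g)$ such that $\delta_{a,b}$ is admissible and minimax for all $b\ge b_0$.*

*Proof.* Admissibility is Theorem 2.2. Put $L=b-\beta$ and let $L\to\infty$. The constants $C$ are now free of $L$, and each $o(1)$ is uniform in $t$, $w$ and $\theta$.

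Let $N=n/2+3$ and $L\ge L_0=N+1-\beta$. The function $\omega_L(t)=\{1+1/(Lt)\}^{-L}$ decreases to $e^{-1/t}$ as $L$ grows, so $\omega_L(t)\le\min\{1,(L_0t)^{L_0}\}$. For $t'=t-s/L>0$,
$$K(Lt,s)=\Big(1+\frac s{Lt'}\Big)^{-\beta}\omega_L(t')\le C(1+s)^{-\beta}\min\{1,t^{N+1}\}.$$
Also, for fixed $s$ and $t_0>0$, $K(Lt,s)\to e^{-1/t}$ uniformly on $t\ge t_0$. Hence
$$\sup_{t>0}\frac{|K(Lt,s)-e^{-1/t}|}{\min\{1,t^N\}}$$
tends to $0$ for each $s$ and is at most $C(1+s)^{-\beta}$. As $E[S^{1-\beta}]<\infty$, dominated convergence shows that both $q(Lt)$ and $r(Lt)/\mu$ equal $e^{-1/t}+o(1)\min\{1,t^N\}$.

For $j=0,1,2$ put $M_j[q]=\int_0^\infty u^{-n/2-1-j}e^{-w/(2u)}q(u)\,du$. Since
$$\int_0^\infty t^{-n/2-1-j}e^{-z/t}\min\{1,t^N\}\,dt\le C(1+z)^{-n/2-j}\qquad(z\ge0),$$
both $M_j[q]$ and $M_j[r]/\mu$ equal $(1+o(1))\,\Gamma(n/2+j)\,(w/2+L)^{-n/2-j}$. Now $h=\phi/w=M_1[r]/M_0[q]$ and $M_j'=-M_{j+1}/2$, so
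$$h=\frac{n\mu+o(1)}{w+2L},\qquad\frac{h'}h=-\frac{1+o(1)}{w+2L}.$$
In particular $\phi$ and $\phi'$ are bounded, and (2.4) applies. Using $(p-2)\phi/w+2\phi'=ph+2wh'$, we obtain
$$R(\theta,\delta_{a,b})-p\mu\le n\mu\,E\left[\frac{n\mu+o(1)-\{2(p-2)-o(1)\}S}{W+2L}\right].$$

By the triangle inequality, $(\|\theta\|^2+2L)/(W+2L)$ lies between $\xi^{-2}$ and $\xi^2$, where $\xi=1+\|X-\theta\|/\sqrt{2L}$. The law of $(S,\xi)$ is free of $\theta$, and $E[\xi^2]\to1$ and $E[S\xi^{-2}]\to\mu$. Therefore
$$(\|\theta\|^2+2L)\{R(\theta,\delta_{a,b})-p\mu\}\le n\mu^2\{n-2(p-2)\}+o(1).$$
The right side is eventually negative, because $a>3-p/2$ means $n<2(p-2)$. $\square$

Taking $a=2$ shows that, for $p\ge3$, every model (1.1) with finite variance has an admissible minimax estimator.

We close with the multivariate-$t$ distribution with $\ell$ degrees of freedom and any known scale. By Theorem 2.4, $\delta_{2,0}$ is admissible and minimax for $\ell\ge4$, and so is every $\delta_{2,b}$ with $b\ge0$ for $\ell\ge p+2$. By Theorem 2.6, if $3-p/2<a\le2$ and $\ell>2(3-a)$, then $\delta_{a,b}$ is admissible and minimax for all large $b$. When $\ell\ge p+2$, this covers every $a$ in the interval $[a_2,2]$ of (M3), for large $b$.
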